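# Uncertainty Sampling on $N^{4/5}$ Labels Beats Minimizing the Zero-One Loss on All $N$

Claude

*Autonomous unpublished manuscript*

## Abstract

When uncertainty sampling is run on a fixed pool, its test error can fall below that of training on the whole pool and then climb back. We derive this curve for the fully sequential algorithm, which refits a norm-constrained logistic or least-squares classifier after every label and queries the closest remaining point. We assume that the Bayes classifier is a halfspace through the origin, but allow unknown, smooth, heteroskedastic noise, under which the fit to all the data can be inconsistent. After $n$ labels from a pool of $N$ points, with $N^{2/3}\log^3N\le n=o(N)$, the expected excess zero-one loss is $A_1/n+A_2(n/N)^4$ to leading order, with explicit constants. Stopping at $n=N^{4/5}$ gives excess loss $O(N^{-4/5})$. This is polynomially better than exact minimization of the zero-one loss on all $N$ labels, and it is minimax optimal even among learners that see every label.

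## 1 Introduction

Uncertainty sampling repeatedly fits a classifier to the labels collected so far and queries the unlabeled point closest to the decision boundary. It was designed to save labels, but from the start it has shown a second effect. A classifier trained on a small part of the pool can be more accurate than one trained on all of it (Lewis and Gale, 1994; Schohn and Cohn, 2000; Bordes et al., 2005). The two classifiers coincide once the pool is used up, so in these cases the test error falls and then rises again.

Mussmann and Liang (2018) identified the source of the gain. On an infinite stream, each refit of the convex loss is a preconditioned stochastic gradient step on a smoothed zero-one loss. Their result leaves open how far the error falls, when it turns, and how its minimum compares with actually minimizing the zero-one loss. These questions concern a finite pool, where the stochastic gradient argument fails. The neighborhood of the boundary empties, and each query depends on the hole left by all the earlier ones.

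In this paper, we answer these questions when the Bayes boundary is a hyperplane through the origin. To first order, the $n$th iterate is a kernel-smoothed zero-one estimator computed on the *entire* pool, with bandwidth proportional to $n/N$. Each additional label reduces its variance and widens its bandwidth. The resulting learning curve is $A_1/n+A_2(n/N)^4$, whose two terms balance at $n\asymp N^{4/5}$.

| Method | Labels | Excess zero-one loss |
|---|---|---|
| Convex loss on the whole pool | $N$ | can stay bounded away from $0$ |
| Exact zero-one minimization on the whole pool | $N$ | at least of order $N^{-2/3}$ |
| Any learner, in the worst case | $N$ | at least of order $N^{-4/5}$ |
| Uncertainty sampling, stopped early | $N^{4/5}$ | $O(N^{-4/5})$ |

The guarantee needs no warm start, sample splitting, or distribution-dependent tuning. Its proof replaces the stochastic gradient argument by a deterministic counting inequality (Lemma 5), which holds however the pool has been depleted.

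## 2 Setup

Let $x\in\mathbb R^d$ with $d\ge2$, let $y\in\{-1,1\}$, and write $m(x)=\mathbb E[y\mid x]$. The zero-one loss is $Z(\theta)=\mathbb P(y\ne\operatorname{sign}(\theta\cdot x))$. The Bayes classifier will have unit normal $u$, and we write

$$\mathcal E(\theta)=Z(\theta)-Z(u),\qquad s=u\cdot x,\qquad \Pi=I-uu^\top .$$

Training uses a convex loss of the form $\Lambda(\theta\cdot x)-y\,\theta\cdot x$ over the ball $\|\theta\|\le B$. Up to additive constants, $\Lambda=\log\cosh$ gives the logistic loss $\log(1+e^{-2y\theta\cdot x})$, and $\Lambda(f)=f^2/2$ gives the squared loss.

**Passive learning: the whole pool.** The pool consists of i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,N$. A passive learner sees all of them.

**Active learning: uncertainty sampling.** An active learner sees the inputs and only those labels that it queries.

> **Algorithm 1: Pool-Based Uncertainty Sampling**
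>
> Set $\theta_0=0$. For $t=1,\dots,N$:
> 1. If $t\le n_{\rm seed}$, let $X_t$ be any unlabeled pool point. Otherwise, let $X_t$ minimize $|\theta_{t-1}\cdot x|$ over the unlabeled pool points.
> 2. Query its label $Y_t$, and let $\ell_t(\theta)=\Lambda(\theta\cdot X_t)-Y_t\,\theta\cdot X_t$.
> 3. Let $\theta_t$ minimize $F_t=\sum_{\tau\le t}\ell_\tau$ over $\|\theta\|\le B$.

Seeds and ties may be chosen by any rule that does not look at unqueried labels. With budget $n$, the output is $\theta_n$. We write $v_n=\theta_n/\|\theta_n\|$, with an arbitrary unit vector if $\theta_n=0$.

## 3 Theory

Section 3.1 reduces the error of the iterates to a weighted sum over the queries, and Section 3.2 bounds that sum. Section 3.3 gives a finite-sample guarantee, and Section 3.4 gives the exact learning curve. Section 3.5 compares the curve with what can be done using every label. The longer proofs are in the Appendix.

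### 3.1 Incremental Parameter Updates

We make two assumptions about the data and two about the algorithm.

**Assumption 1 (Smooth Inputs).** *The input has a Lipschitz density $p$ on $\mathbb R^d$ that vanishes outside the unit ball, and $p(0)>0$.*

**Assumption 2 (Linear Bayes Boundary).** *We have $m(x)=\kappa(x)\,u\cdot x$, where $\kappa$ is Lipschitz on the unit ball and $\kappa\ge\kappa_0>0$.*

The function $\kappa$ is unknown and may vary in every direction, including along the boundary. No link function is assumed.

**Assumption 3 (Convex Loss).** *The function $\Lambda$ is even and $C^4$, with $\Lambda(0)=0$ and $0<\Lambda''\le\Lambda''(0)=1$.*

**Assumption 4 (Radius and Seed Set).** *We have $0<B\le\min(1,\kappa_0/2)$ and $0\le n_{\rm seed}\le\log N$.*

The condition on $B$ keeps the model less confident than the truth. The choice $B=1/\log N$ satisfies it for large $N$ without knowledge of $\kappa_0$.

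Below, $c,C,K$ are positive constants that may change from line to line. They depend only on $d,\Lambda,p,\kappa_0,B$ and bounds on $\kappa$ and its Lipschitz constant. Their dependence on $B$ enters through finitely many sums, products and powers, so $C$, $K$ and $1/c$ are at most polynomial in $1/B$.

Write $S_t=u\cdot X_t$, $f_t=\theta_{t-1}\cdot X_t$ and $\xi_t=Y_t-m(X_t)$. For $\|\theta\|\le B$ and $a\in\mathbb R^d$, define

$$\Phi_t(\theta)=F_t(\theta)-F_t(\theta_t),\qquad \|a\|_t^2=\sum_{\tau\le t}(a\cdot X_\tau)^2 .$$

Since $\Lambda''\ge c$ on $[-1,1]$ and $\theta_t$ is a minimizer over a convex set,

$$\Phi_t(\theta)\ge c\|\theta-\theta_t\|_t^2. \tag{1}$$

Let $g_t=\Phi_t(\theta_{t-1})$ be the decrease in training loss from refitting. Then

$$\Phi_t(\theta)=\Phi_{t-1}(\theta)+\ell_t(\theta)-\ell_t(\theta_{t-1})+g_t.$$

We express the misspecification through a weight function $w$, defined by

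$$m(x)=(1+w(x))\,\Lambda'(Bs)$$

and by continuity at $s=0$. On $[-1,1]$, the ratio $\Lambda'(f)/f$ is Lipschitz with values in $[c,1]$. Hence $w$ is Lipschitz, and Assumption 4 gives $1\le w\le C$.

Put $w_t=w(X_t)$ and $\tilde f=\theta\cdot X_t$. Then $Y_t=(1+w_t)\Lambda'(\tilde f)+\xi_t+e_t$, where $|e_t|\le C\|\theta-Bu\|$. We also have

$$\ell_t(\theta)-\ell_t(\theta_{t-1})=\Lambda(\tilde f)-\Lambda(f_t)+Y_t(f_t-\tilde f),$$

$$\Lambda'(\tilde f)(f_t-\tilde f)\le\Lambda(f_t)-\Lambda(\tilde f)-c(f_t-\tilde f)^2.$$

Substituting and summing gives, for $j\le t$,

$$\Phi_t(\theta)\le\Phi_j(\theta)+J_{j,t}(\theta)+\sum_{j<\tau\le t}\Big[g_\tau+(\xi_\tau+e_\tau)(f_\tau-\theta\cdot X_\tau)-c(f_\tau-\theta\cdot X_\tau)^2\Big], \tag{2}$$

where

$$J_{j,t}(\theta)=\sum_{j<\tau\le t}w_\tau\big[\Lambda(f_\tau)-\Lambda(\theta\cdot X_\tau)\big].$$

Inequality (2) holds for any query rule. For $\theta=Bu$, standard arguments bound its last sum by $C\log N$. The query rule matters through $J$.

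### 3.2 Queries of Uncertainty Sampling

Define the weight of the pool inside a slab, and the weight of the labeled points outside it:

$$W(\theta,r)=\sum_{i=1}^Nw(x_i)\mathbf 1[|\theta\cdot x_i|\le r],\qquad M_t(\theta,r)=\sum_{\tau\le t}w_\tau\mathbf 1[|\theta\cdot X_\tau|>r].$$

Uncertainty sampling queries a point with absolute score above $r$ only when its current slab of level $r$ is fully labeled. This has the following consequence.

**Lemma 5 (Slab Counting).** *Let $n_{\rm seed}\le j<t$ and $\bar r=\max_{j<\tau\le t}|f_\tau|$. For $0\le r<\bar r$, let $T=T(r)=\min\{\tau\ge j:|f_{\tau+1}|>r\}$. For every pool, every labeling and every $\theta$,*

$$J_{j,t}(\theta)\le\int_0^{\bar r}\Big[W(\theta,r)-W(\theta_T,r)+M_j(\theta,r)-M_T(\theta_T,r)\Big]\Lambda'(r)\,dr .$$

*Proof.* Among the queries $j<\tau\le t$, let $a(r)$ be the weight of those with $|\theta\cdot X_\tau|\le r$, and let $b(r)$ be the weight of those with $|f_\tau|\le r$. Since $\Lambda(f)=\int_0^\infty\mathbf 1[|f|>r]\Lambda'(r)\,dr$,

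$$J_{j,t}(\theta)=\int_0^\infty(a(r)-b(r))\Lambda'(r)\,dr.$$

For $r\ge\bar r$, all these queries count towards $b(r)$, so $a(r)\le b(r)$.

Now let $r<\bar r$, and let $\omega_\tau$ be the total weight of the first $\tau$ queries. No point is queried twice, so

$$a(r)\le W(\theta,r)-\big(\omega_j-M_j(\theta,r)\big).$$

By the definition of $T$, we have $b(r)\ge\omega_T-\omega_j$. Since $|f_{T+1}|>r$, every pool point with $|\theta_T\cdot x|\le r$ is labeled by time $T$. Thus $\omega_T=W(\theta_T,r)+M_T(\theta_T,r)$. Subtracting proves the lemma. ∎

Nearby slabs of equal width have almost equal weight, so the two $W$ terms nearly cancel. The last term enters with a negative sign. Moving it to the left side of (2) will show that, at suitable times, the labeled set is almost exactly one slab.

### 3.3 Convergence

**Theorem 6 (Convergence).** *Under Assumptions 1–4, there are constants $C,K$ such that, with probability at least $1-N^{-2}$,*

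$$\mathcal E(\theta_n)\le C\left(\frac{\log N}{n}+\frac{n^4}{N^4}\right)\qquad\text{for all }\ K(N^2\log N)^{1/3}\le n\le N .$$

The bound concerns the last iterate and does not require a seed set. Its range starts near $N^{2/3}$, where the width $n/N$ of the labeled slab overtakes the fluctuation $n^{-1/2}$ of the boundary.

### 3.4 Learning Curve

Define three integrals over the Bayes boundary:

$$\rho=\int_{u^\perp}p(z)\,dz,\qquad G=\int_{u^\perp}zz^\top p(z)\,dz,\qquad H=\int_{u^\perp}\kappa(z)zz^\top p(z)\,dz .$$

The matrix $H$ is the Hessian of the zero-one loss at $u$. It is positive definite on $u^\perp$, and $H^{-1}$ denotes its inverse there. With $s_i=u\cdot x_i$, let

$$h_n=\frac{n}{2\rho N},\qquad \Gamma_n=\frac1{2Nh_n}\sum_{i=1}^N(y_i-Bs_i)\,\Pi x_i\,\mathbf 1[|s_i|\le h_n],$$

$$\varepsilon_n=\sqrt{\frac{\log N}{n}}+\frac{n^2}{N^2},\qquad \eta_n=\frac{N\varepsilon_n}{n}.$$

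**Theorem 7 (Linear Representation).** *Under Assumptions 1–4, there are constants $C,K$ such that, with probability at least $1-N^{-2}$,*

$$\big\|v_n-u-H^{-1}\Gamma_n\big\|\le C\varepsilon_n\eta_n^{1/6}\qquad\text{for all }\ K(N^2\log N)^{1/3}\le n\le N/K .$$

The vector $\Gamma_n$ is an i.i.d. sum that makes no reference to the order of the queries. To interpret it, let $Q$ be the ramp that rises linearly from $0$ at $-1$ to $1$ at $1$, and put

$$\hat Z_h(v)=\frac1N\sum_{i=1}^NQ(-y_i\,v\cdot x_i/h).$$

This is the smoothed zero-one loss of Mussmann and Liang for a threshold query rule, evaluated on the whole pool. Apart from the term proportional to $B$, we have $\Gamma_n=-\Pi\nabla\hat Z_{h_n}(u)$. So $v_n$ agrees to first order with a Newton step from $u$ on $\hat Z_{h_n}$, and the stopping time sets the bandwidth.

**Theorem 8 (Learning Curve).** *Let Assumptions 1–4 hold with $B$ fixed, and let $N\to\infty$ with $N^{2/3}\log^3N\le n=o(N)$.*

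*(a) We have $\mathbb E\,\mathcal E(\theta_n)=O(1/n+(n/N)^4)$.*

*(b) Suppose that $\kappa$ and $p$ are continuously differentiable, and let $\partial_u$ denote the derivative in direction $u$. Then*

$$\mathbb E\,\mathcal E(\theta_n)=\frac{A_1}{n}+A_2\frac{n^4}{N^4}+o\!\left(\frac1n+\frac{n^4}{N^4}\right),$$

*where*

$$A_1=\frac\rho2\operatorname{tr}(H^{-1}G),\qquad A_2=\frac12\beta^\top H^{-1}\beta,\qquad \beta=\frac1{12\rho^2}\int_{u^\perp}z\,\partial_u[(\kappa-B)p](z)\,dz .$$

*(c) If, in addition, $n=O(N^{4/5})$, then*

$$\sqrt n\,\Big(v_n-u-\frac{n^2}{N^2}H^{-1}\beta\Big)\ \Rightarrow\ \mathcal N\big(0,\ \rho H^{-1}GH^{-1}\big).$$

*For $n=\lceil N^a\rceil$ with $2/3<a<1$, these statements also hold for $B=1/\log N$, with $B$ replaced by $0$ in $\beta$.*

When $\beta\ne0$, the curve is U-shaped over this range, and its leading terms are minimized at

$$n^\star=\Big(\frac{A_1}{4A_2}\Big)^{1/5}N^{4/5}.$$

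Well beyond this point, doubling the number of labels multiplies the excess loss by about sixteen.

For fixed $B$, the constraint acts as a penalty $\lambda\|\theta\|^2$ with $\lambda\asymp n^3/N^2$ (Lemma 16). At $n^\star$ this is of order $n^{1/2}$, below the order $n^{2/3}$ used in the streaming analysis of Mussmann and Liang.

### 3.5 Comparison with Using All the Labels

The next two propositions adapt classical rates of Kim and Pollard (1990) and Horowitz (1993) to our assumptions. We include short proofs in the Appendix.

**Proposition 9 (Zero-One Minimization).** *Under Assumptions 1 and 2, let $\hat v$ be any unit vector minimizing the training zero-one loss on all $N$ labels. For every $\delta>0$ there is $c_\delta>0$ such that*

$$\liminf_{N\to\infty}\mathbb P\big(\mathcal E(\hat v)\ge c_\delta N^{-2/3}\big)\ge1-\delta .$$

Fix $p$ satisfying Assumption 1. Let $\mathcal P$ be the family of distributions obtained from all unit vectors $u$ and all $1$-Lipschitz functions $\kappa$ with values in $[1/4,1]$.

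**Proposition 10 (Minimax Lower Bound).** *Every learner that sees all $N$ labels, whether or not it outputs a halfspace, has expected excess zero-one loss at least $cN^{-4/5}$ on some distribution in $\mathcal P$. Here $c$ depends only on $d$ and $p$.*

Combining these propositions with Theorem 8(a), whose constants are uniform over $\mathcal P$, gives the claim in the title.

**Corollary 11.** *Run Algorithm 1 with the logistic or squared loss, no seeds, $B=1/\log N$ and $n=\lceil N^{4/5}\rceil$. Its expected excess loss is $O(N^{-4/5})$ uniformly over $\mathcal P$, which is the minimax rate for learners given all $N$ labels. Moreover, for every distribution satisfying Assumptions 1 and 2,*

$$\mathcal E(\theta_n)/\mathcal E(\hat v)=O_{\mathbb P}(N^{-2/15}).$$

## 4 Synthetic Example

The curve can be computed in closed form on a simple distribution. Let $p$ be a radially symmetric $C^1$ density satisfying Assumption 1, let $e\perp u$ be a unit vector, and take

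$$\kappa(x)=\tfrac12+\tfrac14(u\cdot x)(e\cdot x).$$

Then $\kappa\ge3/8$, so any $B\le3/16$ is allowed. Put $\gamma=\int_{u^\perp}(e\cdot z)^2p(z)\,dz$. Symmetry gives $G=\gamma\Pi$, $H=\gamma\Pi/2$, and $\partial_up=0$ on $u^\perp$. Therefore

$$\beta=\frac{\gamma}{48\rho^2}\,e,\qquad A_1=\rho(d-1),\qquad A_2=\frac{\gamma}{(48\rho^2)^2}>0.$$

Training on the whole pool is inconsistent here. At any parameter $au$, the derivative of the population convex loss in direction $e$ is

$$\mathbb E\big[(\Lambda'(as)-m(x))\,e\cdot x\big]=-\tfrac14\mathbb E\big[s^2(e\cdot x)^2\big]\ne0 .$$

So for no fixed radius $B$, small or large, is the population minimizer a multiple of $u$. The fit $\theta_N$ converges to that minimizer. Along a single run, the excess loss thus falls to order $N^{-4/5}$, rises like $(n/N)^4$, and ends near a positive constant.

## 5 Related Work and Discussion

The connection between uncertainty sampling and a smoothed zero-one loss is due to Mussmann and Liang (2018). Raj and Bach (2022) and Liu and Li (2023) prove guarantees for versions that take one gradient step per label. In one dimension, Ying and Wu (1997) analyze repeated maximum likelihood fits with freely chosen queries. Țifrea et al. (2023) show that margin-based sampling can hurt when the dimension exceeds the label budget. None of these works derives the effect of exhausting the points near the boundary.

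Work on data selection treats finite pools in one or two stages. Sorscher et al. (2022) and Kolossov et al. (2023) select a constant fraction of the pool using a given auxiliary model, and the latter prove that selection can beat the full sample. Cui and Lu (2026) give exact high-dimensional asymptotics for two stages with data reuse. Our result covers $n$ dependent refits and shows that, in fixed dimension, a vanishing fraction of the pool attains the optimal rate.

Our data model is a smooth case of the binary choice model of Manski (1975). Kim and Pollard (1990) established the $N^{-1/3}$ parameter rate of zero-one minimization. Horowitz (1992, 1993) showed that smoothing improves it to $N^{-2/5}$ and that this is optimal under suitable smoothness. His estimator uses every label and optimizes a nonconvex objective. Duan et al. (2024) design an active procedure that samples from tuned bands on fresh data splits and also minimizes a nonconvex smoothed loss. Liu et al. (2026) give extra conditions under which a convex loss on all the data is consistent. What is new here is that ordinary uncertainty sampling performs the smoothing by itself, through convex fits alone, and reaches Horowitz's rate on a vanishing fraction of the labels.

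Lemma 13 is the follow-the-leader argument of Hazan et al. (2007). Combining such regret bounds with martingale inequalities is standard in selective sampling (Dekel et al., 2012). Our additions are Lemma 5, its use with weights given by the misspecification, and its second application to recover the last iterate.

The results have three main limitations. First, the Bayes boundary must be a hyperplane through the origin. This excludes the bad local minima that Mussmann and Liang exhibit, and we do not know the curve for a nonlinear boundary. Second, the bound on $B$ is what makes $w$ positive, and we do not know whether the same exponents hold without regularization. Third, we treat fixed dimension and budgets above roughly $N^{2/3}$.

Within this setting, both halves of the observed curve have one cause. Labeling more of the pool widens the kernel of an implicit smoothed zero-one estimator, so choosing when to stop amounts to choosing a bandwidth.

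## 6 Appendix

Section 6.1 collects geometric and probabilistic facts. Section 6.2 proves Theorem 6, Section 6.3 proves Theorems 7 and 8, and Section 6.4 proves the lower bounds.

Write $L=\log N$ and $t_1=(N^2L)^{1/3}$. The ranges in Theorems 6 and 7 are empty unless $N\ge K^3L$. By enlarging $K$, we may therefore assume that $N/L$ exceeds any given constant.

### 6.1 Preliminaries

For a Lipschitz function $\varphi$ on the unit ball and a unit vector $v$, let

$$R_\varphi(v,r)=\int_{v\cdot x=r}\varphi\,p.$$

The function $\varphi p$ is Lipschitz with bounded support. Rotating and translating one hyperplane onto another shows that $R_\varphi$ is Lipschitz in $(v,r)$. Since $p(0)>0$, for $0\le h\le1$ we obtain

$$ch\le\mathbb P(|v\cdot x|\le h)\le Ch,\qquad \mathbb P(|v\cdot x|\le h)=2\rho h+O(h^2+h\|v-u\|). \tag{3}$$

The excess loss $\mathcal E(v)$ is the integral of $\kappa|s|p$ over the set where $v$ and $u$ disagree. For $v$ near $u$, that set meets the line $\{z+su\}$, $z\in u^\perp$, between $s=0$ and $s=-v\cdot z/(v\cdot u)$. Integrating along these lines gives

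$$\mathcal E(v)=\tfrac12(v-u)^\top H(v-u)+O(\|v-u\|^3),\qquad c\|v-u\|^2\le\mathcal E(v)\le C\|v-u\|^2. \tag{4}$$

The lower bound holds for all unit $v$, as one sees by restricting the integral to a small ball around the origin.

**Lemma 12 (Concentration).** *With probability at least $1-N^{-2}$, both of the following hold.*

*(a) Let $\varphi$ be $1$, $w$, or an entry of $(\kappa-B)x$ or $\kappa xx^\top$. For every intersection $A$ of at most four open or closed halfspaces,*

$$\Big|\sum_i\varphi(x_i)\mathbf 1_A(x_i)-N\,\mathbb E[\varphi\mathbf 1_A]\Big|\le C\big(\sqrt{N\mathbb P(A)L}+L\big).$$

*(b) Let $(a_\tau)$ be any of the following sequences, where $1\le k\le N$:*

- *$S_\tau$, or $f_\tau-BS_\tau$, or $(f_\tau-\theta_k\cdot X_\tau)\mathbf 1[\tau>k]$;*
- *a coordinate of $X_\tau\mathbf 1[|S_\tau|\le h_k]$ or of $X_\tau\mathbf 1[|S_\tau|>h_k]$.*

*For every interval $I$ of times,*

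$$\Big|\sum_{\tau\in I}\xi_\tau a_\tau\Big|\le C\Big(L\sum_{\tau\in I}a_\tau^2\Big)^{1/2}+\frac CN .$$

*Proof.* (a) Discretize the halfspaces on a grid of spacing $c/N$. Since $p$ is bounded, this gives $N^{O(d)}$ pairs $A^-\subset A^+$ with $\mathbb P(A^+\setminus A^-)\le1/N$ such that, within the unit ball, every $A$ lies between the sets of some pair. Apply Bernstein's inequality to $\varphi\mathbf 1_{A^-}$ and $\mathbf 1_{A^+\setminus A^-}$, and take a union bound.

(b) Condition on the inputs and on any internal randomness of the algorithm. Then $X_\tau$ and $a_\tau$ are determined by the earlier labels. Given those labels, $\xi_\tau$ is centered and lies in an interval of length $2$. With $V=\sum_Ia_\tau^2\le4N$, Hoeffding's lemma gives

$$\mathbb E\exp\Big(\pm\lambda\sum_I\xi_\tau a_\tau-\lambda^2V/2\Big)\le1.$$

Take a union bound over the sequences, intervals, signs and dyadic $\lambda\in[N^{-1},N^3]$. This yields $|\sum_I\xi_\tau a_\tau|\le\lambda V/2+CL/\lambda$ for all of them. Now optimize $\lambda$. ∎

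We work on this event until the end of the proof of Theorem 7.

For $\tau>n_{\rm seed}$ with $\theta_{\tau-1}\ne0$, the open slab $\{|v_{\tau-1}\cdot x|<|v_{\tau-1}\cdot X_\tau|\}$ contains only previously labeled pool points. By (3) and Lemma 12(a),

$$|f_\tau|\le C(\tau+L)/N\qquad(\tau>n_{\rm seed}). \tag{5}$$

This is also true when $\theta_{\tau-1}=0$.

**Lemma 13 (Gain from Refitting).** *We have $\sum_{\tau\le N}g_\tau\le CL$.*

*Proof.* Let $\Delta=\theta_\tau-\theta_{\tau-1}$. By (1) and the optimality of $\theta_{\tau-1}$ for $F_{\tau-1}$,

$$c\|\Delta\|_\tau^2\le g_\tau\le\ell_\tau(\theta_{\tau-1})-\ell_\tau(\theta_\tau)\le2|\Delta\cdot X_\tau|. \tag{6}$$

Put $\Sigma_\tau=I/N+\sum_{i\le\tau}X_iX_i^\top$ and $q_\tau=X_\tau^\top \Sigma_\tau^{-1}X_\tau$. Cauchy–Schwarz gives $g_\tau^2\le4q_\tau(Cg_\tau+4/N)$, so $g_\tau\le C(q_\tau+1/N)$. Since $\det \Sigma_{\tau-1}=(1-q_\tau)\det \Sigma_\tau$,

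$$\sum_\tau q_\tau\le\log\frac{\det \Sigma_N}{\det \Sigma_0}\le d\log(1+N^2).\qquad∎$$

### 6.2 Convergence

Let

$$D_t=\sum_{\tau\le t}(f_\tau-BS_\tau)^2,\qquad \bar r_t=\max_{n_{\rm seed}<\tau\le t}|f_\tau|.$$

Apply (2) with $j=0$ and $\theta=Bu$, for which $e_\tau=0$. The martingale term is at most $C\sqrt{LD_t}+C/N$, which is absorbed by $-cD_t$ at a cost of $CL$. The seeds contribute at most $CL$ to $J$. With Lemma 13, for $t\ge n_{\rm seed}$,

$$\Phi_t(Bu)+cD_t\le CL+J_{n_{\rm seed},t}(Bu). \tag{7}$$

**Lemma 14 (Spread of the Labeled Points).** *For $t\ge t_1$:*

*(a) $\|u\|_t^2\le C(L+t\bar r_t^2)\le Ct^3/N^2$.*

*(b) $\|a\|_t^2\ge ct\big(\|\Pi a\|^2+(t/N)^2(u\cdot a)^2\big)$ for all $a\in\mathbb R^d$.*

*(c) If $t\ge Kt_1$, then $\bar r_t\ge ct/N$.*

*Proof.* The left side of (7) is nonnegative, and $cf^2\le\Lambda(f)\le f^2$ on $[-1,1]$. This gives the first inequality in (a). The second follows from (5) and $L\le t^3/N^2$.

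For (b), normalize $\|\Pi a\|^2+(t/N)^2(u\cdot a)^2=1$. By (a), at least $t/2$ labeled points have $|s|\le C_1t/N$. Consider

$$A=\{|s|\le C_1t/N,\ |a\cdot x|\le\delta\}.$$

After the $s$ coordinate is divided by $t/N$, the part of $A$ in the unit ball lies in a bounded portion of a slab of half-width $\delta$. So $\mathbb P(A)\le C\delta t/N$. By Lemma 12(a), $A$ contains at most $C\delta t+CL\le t/4$ pool points when $\delta$ is a small constant. Thus at least $t/4$ labeled points have $|a\cdot X_\tau|>\delta$, which proves (b).

For (c), compare (b) at $a=u$ with the first inequality in (a), using $t^3/N^2\ge K^3L$. ∎

From now on, $T(r)$ is the time in Lemma 5 for $j=n_{\rm seed}$, and $M(r)=M_{T(r)}(\theta_{T(r)},r)$.

**Lemma 15 (Main Bound).** *For $t\ge t_1$,*

$$\Phi_t(Bu)+D_t+\int_0^{\bar r_t}M(r)\,r\,dr\le Ct\varepsilon_t^2 .$$

*Proof.* We first claim that, for $0<\|\theta\|\le B$ and $r\ge0$,

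$$W(Bu,r)-W(\theta,r)\le C\big(Nr\|\Pi\theta\|+\sqrt{NrL}+L\big). \tag{8}$$

Let $v=\theta/\|\theta\|$, and let $c_1$ be a small constant.

- Suppose $\|\theta\|\ge c_1$. The slab of $\theta$ contains $\{|v\cdot x|\le r/B\}$, and one of $\pm v$ is within $C\|\Pi\theta\|$ of $u$. Then (8) follows from the Lipschitz property of $R_w$ and Lemma 12(a).
- Suppose $\|\theta\|<c_1$. The slab contains $\{|v\cdot x|\le r/c_1\}$. For $r\ge c_1$, this set contains the whole pool. For $r<c_1$, its expected weight is at least that of $\{|Bs|\le r\}$, by (3) and the choice of $c_1$. Lemma 12(a) again gives (8).

Let $\Phi^*=\max_{\tau\le t}\Phi_\tau(Bu)$. If $C_2t_1/N\le r<\bar r_t$ with $C_2$ large, then (5) gives $T(r)\ge cNr\ge t_1$. By (1) and Lemma 14(b),

$$\|\Pi\theta_{T(r)}\|^2\le C\Phi^*/(Nr).$$

For smaller $r$, use $\|\Pi\theta\|\le1$. The integral of the right side of (8) against $r\,dr$ over those smaller levels is at most $C(t_1^3/N^2+L)\le CL$.

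We also have $M_{n_{\rm seed}}(Bu,r)\le CL$, $\bar r_t\le Ct/N$, and $cr\le\Lambda'(r)\le r$. Inserting Lemma 5 and (8) into (7), we obtain for all $n_{\rm seed}<\tau\le t$

$$\Phi_\tau(Bu)+cD_\tau+c\int_0^{\bar r_\tau}M(r)\,r\,dr\le CL+C\int_0^{Ct/N}\sqrt{Nr(\Phi^*+L)}\;r\,dr.$$

The right side is at most $CL+C\sqrt{(\Phi^*+L)\,t^5/N^4}$. For $\tau\le n_{\rm seed}$ we have $\Phi_\tau(Bu)\le CL$ directly. Maximizing over $\tau$ and solving gives

$$\Phi^*\le C(L+t^5/N^4)\le Ct\varepsilon_t^2.$$

Substituting this back proves the lemma. ∎

**Lemma 16 (Norm and Direction).** *For $Kt_1\le t\le N/K$,*

$$\|v_t-u\|\le C\varepsilon_t,\qquad -u\cdot\nabla F_t(\theta_t)\asymp t^3/N^2,\qquad \|\theta_t\|=B.$$

*Proof.* By (1), Lemma 14(b) and Lemma 15,

$$\|\Pi\theta_t\|\le C\varepsilon_t,\qquad |u\cdot\theta_t-B|\le C\eta_t.$$

In the stated range $\eta_t\le2/K$, so $u\cdot\theta_t\ge B/2$ for large $K$. This gives the first claim. Next,

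$$-u\cdot\nabla F_t(\theta_t)=\sum_{\tau\le t}w_\tau\Lambda'(BS_\tau)S_\tau+\sum_{\tau\le t}\big[\Lambda'(BS_\tau)-\Lambda'(\theta_t\cdot X_\tau)+\xi_\tau\big]S_\tau .$$

The first sum is of order $\|u\|_t^2\asymp t^3/N^2$, by Lemma 14. By Cauchy–Schwarz and Lemma 12(b), the second is at most

$$C\|u\|_t\big(\|\theta_t-Bu\|_t+\sqrt L\big)+C/N\le C\eta_t\,t^3/N^2$$

in absolute value. This proves the second claim. Since the gradient is nonzero, the minimizer lies on the boundary of the ball. ∎

*Proof of Theorem 6.* For $n\le N/K$, combine Lemma 16 with (4). For $n>N/K$, the bound holds after enlarging $C$, because $\mathcal E\le1$. ∎

### 6.3 Learning Curve

The proof of Theorem 7 has three steps. We find a time $j$ shortly before $n$ at which the labeled set is almost a slab. We then solve the optimality condition at time $j$. Finally, we show that the parameters barely move between times $j$ and $n$.

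Fix $n$, and write $h=h_n$, $\varepsilon=\varepsilon_n$, $\eta=\eta_n$ and $\alpha=\eta^{2/3}$. By (5) and Lemma 14(c), there are constants $c_*<1/2$ and an integer $C_*>1$ such that

$$|f_\tau|\le Bh/4\quad\text{for }n_{\rm seed}<\tau\le c_*n+1,\qquad \bar r_{C_*n}>Bh. \tag{9}$$

Take $K$ in Theorem 7 large enough that Lemma 16 applies throughout $[c_*n,C_*n]$ and that $\alpha$ is below a small constant. On this interval $\varepsilon_t\le C\varepsilon$. We will repeatedly use

$$\varepsilon\asymp\alpha^{3/2}h,\qquad h\le C\alpha^{3/2},\qquad h^2\le C\varepsilon,\qquad \sqrt{nL}\le n\varepsilon .$$

By (3) and Lemma 12(a), whenever $\|v-u\|\le C\varepsilon$ and $h'\le2h$,

$$\#\{i:|v\cdot x_i|\le h'\}=nh'/h+O(n\alpha^{3/2}). \tag{10}$$

The same holds for the open slab.

#### 6.3.1 A Time at Which the Labeled Set Is Almost a Slab

Lemma 15 at time $C_*n$ gives $\int_0^{Bh}M(r)\,r\,dr\le Cn\varepsilon^2$. Hence there is a level $r_0=Bh'$ with

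$$(1-2\alpha)h\le h'\le(1-\alpha)h,\qquad M(r_0)\le\frac{Cn\varepsilon^2}{\alpha h^2}\le Cn\alpha^2 .$$

Let $j=T(r_0)$ and $v=v_j$. By (9), $j\in[c_*n,C_*n]$, so $\theta_j=Bv$ and $\|v-u\|\le C\varepsilon$.

At time $j$, the labeled set consists of all pool points with $|v\cdot x|\le h'$, together with a set $E$ of points outside this slab. Since $w\ge1$, we have $|E|\le Cn\alpha^2$. Now (10) gives

$$(1-3\alpha)n\le j<n .$$

The choice of $j$ depends on the whole run. This causes no difficulty, because Lemma 12 holds simultaneously for all times and slabs.

#### 6.3.2 The Optimality Condition

Let $\Pi_v=I-vv^\top$ and $\mu(x)=m(x)-\Lambda'(Bv\cdot x)$. The gradient $\nabla F_j(\theta_j)$ is parallel to $v$, so

$$0=\Pi_v\Big[\sum_{\tau\le j}\xi_\tau X_\tau+\sum_{x\in E}\mu(x)x+\sum_{|v\cdot x_i|\le h'}\mu(x_i)x_i\Big]. \tag{11}$$

*First sum.* Since $h'+C\varepsilon\le h$, the slab $\{|v\cdot x|\le h'\}$ lies inside $\{|s|\le h\}$ within the unit ball. Thus at most $|E|$ labeled points have $|s|>h$. By (10), at most $C\alpha n$ points with $|s|\le h$ are still unlabeled. Apply Lemma 12(b) to $X_\tau\mathbf 1[|S_\tau|>h]$ on $[1,j]$ and to $X_\tau\mathbf 1[|S_\tau|\le h]$ on $(j,N]$. This gives

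$$\sum_{\tau\le j}\xi_\tau X_\tau=\sum_{|s_i|\le h}(y_i-m(x_i))x_i+O(n\varepsilon\sqrt\alpha).$$

The sum on the right is $O(n\varepsilon)$, by the same lemma on $[1,N]$.

*Second sum.* For $n_{\rm seed}<\tau\le j$ we have $|f_\tau|\le r_0$, and hence

$$|\mu(X_\tau)|\le C(|S_\tau|+\varepsilon)\le C(h+|f_\tau-BS_\tau|).$$

By Cauchy–Schwarz and Lemma 15, the second sum has norm at most

$$C\big(L+|E|h+\sqrt{|E|D_j}\big)\le Cn\varepsilon\sqrt\alpha .$$

*Third sum.* Since $\Lambda'(f)=f+O(|f|^3)$, on the slab we have

$$\mu(x)=(\kappa(x)-B)\,v\cdot x-\kappa(x)\,x\cdot(v-u)+O(h^3).$$

To apply Lemma 12(a) to the first term, write

$$(v\cdot x)\mathbf 1[|v\cdot x|\le h']=\int_0^{h'}\big(\mathbf 1[r<v\cdot x\le h']-\mathbf 1[-h'\le v\cdot x<-r]\big)\,dr.$$

The sampling errors of the two terms are then $O(h\sqrt{nL})$ and $O(\varepsilon\sqrt{nL})$. So the third sum equals

$$N\int_{-h'}^{h'}rR_{(\kappa-B)x}(v,r)\,dr-N\int_{-h'}^{h'}R_{\kappa xx^\top}(v,r)(v-u)\,dr+O(n\varepsilon h).$$

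In the second integral, $R_{\kappa xx^\top}(v,r)=H+O(h)$. That term is therefore $2NhH(v-u)+O(n\varepsilon\alpha)$.

In the first integral, replacing $v$ by $u$ costs $O(n\varepsilon h)$. Pair $r$ with $-r$ and use the Lipschitz property of $R$. This shows that the term is $O(Nh^3)=O(n\varepsilon)$, and that replacing $h'$ by $h$ costs $O(n\varepsilon\alpha)$. Applying the same sampling bound to the slab $\{|s|\le h\}$, the third sum becomes

$$\sum_{|s_i|\le h}(m(x_i)-Bs_i)x_i-2NhH(v-u)+O(n\varepsilon\alpha).$$

All three sums are $O(n\varepsilon)$, so replacing $\Pi_v$ by $\Pi$ in (11) costs $O(n\varepsilon^2)$. Dividing by $2Nh\asymp n$ gives $H(v-u)=\Gamma_n+O(\varepsilon\sqrt\alpha)$. Since $u\cdot(v-u)=O(\varepsilon^2)$,

$$v_j-u=H^{-1}\Gamma_n+O(\varepsilon\sqrt\alpha). \tag{12}$$

#### 6.3.3 The Last Iterate

The iterates $\theta_j,\dots,\theta_n$ lie on the sphere of radius $B$, within $C\varepsilon$ of $Bu$. So any difference $\Delta$ of two of them satisfies $\|\Delta\|\le2\|\Pi\Delta\|$. By Lemma 14(b),

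$$\|\Delta\|_\tau^2\ge cn\|\Delta\|^2\qquad(j\le\tau\le n). \tag{13}$$

Together with (6), this gives $g_\tau\le C/n$ for $j<\tau\le n$.

Apply (2) on $(j,n]$ with $\theta=\theta_j$. We have $\Phi_j(\theta_j)=0$, and both $|e_\tau|$ and $|f_\tau-\theta_j\cdot X_\tau|$ are at most $C\varepsilon$. There are at most $3\alpha n$ terms, so Lemma 12(b) gives

$$\Phi_n(\theta_j)\le J_{j,n}(\theta_j)+C\big(\alpha+\varepsilon\sqrt{\alpha nL}+\alpha n\varepsilon^2\big)\le J_{j,n}(\theta_j)+Cn\varepsilon^2\sqrt\alpha. \tag{14}$$

We bound $J_{j,n}(\theta_j)$ by Lemma 5, now started at $j$. Since $|f_{j+1}|>r_0$, the time $T$ in that lemma equals $j$ for $r\le r_0$, and the integrand vanishes there. The open slab preceding each query contains fewer than $n$ pool points, so (10) gives $\max_{j<\tau\le n}|f_\tau|\le Bh(1+C\alpha^{3/2})$. Thus only an interval of levels of length $C\alpha h$ remains, and on it $\Lambda'\le2h$.

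Drop the negative term $-M_T$. On this interval, $M_j(\theta_j,r)$ counts only points of $E$. There are three contributions.

1. *The slab weights.* By the Lipschitz property of $R_w$ and Lemma 12(a), $|W(\theta_j,r)-W(\theta_T,r)|\le Cn\varepsilon$. This contributes at most $Cn\varepsilon\,\alpha h^2\le Cn\varepsilon^2\alpha$.

2. *Points $X_\tau\in E$ with $\tau>c_*n+1$.* These satisfy $|\theta_j\cdot X_\tau|\le|f_\tau|+C\varepsilon\le r_0+C\varepsilon$. Each is counted over an interval of levels of length at most $C\varepsilon$. Together they contribute at most $C|E|\varepsilon h\le Cn\varepsilon^2\sqrt\alpha$.

3. *Points $X_\tau\in E$ with $\tau\le c_*n+1$.* Unless such a point is a seed, (9) gives $|f_\tau|\le Bh/4$, while $|BS_\tau|\ge r_0-C\varepsilon\ge Bh/2$. So there are at most $L+CD_j/h^2\le Cn\varepsilon^2/h^2$ of these points. Each contributes at most $C\alpha h^2$, for a total of $Cn\varepsilon^2\alpha$.

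By (14), $\Phi_n(\theta_j)\le Cn\varepsilon^2\sqrt\alpha$. Then (1) and (13) give

$$\|v_n-v_j\|\le C\varepsilon\alpha^{1/4}=C\varepsilon\eta^{1/6}.$$

Together with (12), this proves Theorem 7. ∎

#### 6.3.4 Moments and Limit Distribution

*Proof of Theorem 8.* Put $\sigma_n=n^{-1/2}+(n/N)^2$. We first check that

$$\varepsilon\eta^{1/6}=o(\sigma_n). \tag{15}$$

If $n\ge N^{9/10}$, then $\varepsilon=O(\sigma_n)$ and $\eta\to0$. Otherwise, $\varepsilon\le\sqrt L\,\sigma_n$ and $\eta\le L^{-4}+N^{-1/10}$. Both cases give (15).

The vector $\Gamma_n$ is a sum of i.i.d. terms, with

$$\mathbb E\,\Gamma_n=\frac1{2h}\int_{-h}^hrR_{(\kappa-B)\Pi x}(u,r)\,dr=O(h^2),\qquad \operatorname{Cov}\Gamma_n=\frac\rho n\big(G+O(h)\big).$$

On the event of Lemma 12, equation (4), Theorem 7 and (15) give

$$\mathcal E(\theta_n)=\tfrac12\Gamma_n^\top H^{-1}\Gamma_n+o(\sigma_n)\|\Gamma_n\|+o(\sigma_n^2),$$

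where the $o(\cdot)$ bounds are deterministic. The cubic term in (4) is covered because $\varepsilon^3\le(\varepsilon\eta^{1/6})^2$.

The complementary event has probability at most $N^{-2}$. Since $\mathcal E\le1$ and $\|\Gamma_n\|\le1/h$, it contributes $O(n^{-2})$ to the expectations of $\mathcal E(\theta_n)$ and $\|\Gamma_n\|^2$. Hence

$$\mathbb E\,\mathcal E(\theta_n)=\frac{A_1}n+\frac12(\mathbb E\Gamma_n)^\top H^{-1}(\mathbb E\Gamma_n)+o(\sigma_n^2),$$

which proves (a).

If $\kappa$ and $p$ are $C^1$, a first-order expansion of $R$ in $r$ gives

$$\mathbb E\,\Gamma_n=\frac{h^2}3\int_{u^\perp}z\,\partial_u[(\kappa-B)p](z)\,dz+o(h^2)=\frac{n^2}{N^2}\big(\beta+o(1)\big).$$

This proves (b).

For (c), we have $\sigma_n=O(n^{-1/2})$, and each summand of $\sqrt n\,\Gamma_n$ is $O(n^{-1/2})$. The claim follows from the Lindeberg central limit theorem, Theorem 7 and (15).

Finally, let $n=\lceil N^a\rceil$ and $B=1/\log N$. The constants in Theorem 7 grow at most like a power of $L$, whereas $\eta$ decays like a power of $N$. So $n$ is eventually in the range of Theorem 7, and the remainder is still $o(\sigma_n)$. Equation (4) does not involve $B$, and the moment calculations for $\Gamma_n$ are uniform over $B\le1$. The same proof therefore applies. ∎

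### 6.4 Lower Bounds

*Proof of Proposition 9.* Let $U(v)$ be the number of training errors of $u$ minus that of $v$. Then $\hat v$ maximizes $U$, and $\mathbb EU(v)=-N\mathcal E(v)\le0$.

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a VC-subgraph class with envelope $\bar F$, the expected supremum of the centered sum over $N$ samples is at most $C\sqrt{N\,\mathbb E\bar F^2}$, where $C$ depends only on the VC dimension.

For $\|v-u\|\le aN^{-1/3}$, the summands of $U(v)$ form such a class, with envelope $\mathbf 1[|s|\le aN^{-1/3}]$. By (3),

$$\mathbb E\sup_{\|v-u\|\le aN^{-1/3}}U(v)\le C\sqrt a\,N^{1/3}. \tag{16}$$

This supremum is nonnegative, since $U(u)=0$.

Fix a unit vector $e\perp u$, and let $v(\tau)=u\cos(\tau N^{-1/3})+e\sin(\tau N^{-1/3})$ for $\tau\in[0,1]$. The regions where $v(\tau)$ and $u$ disagree are nested. Their probabilities are $(\sigma^2\tau+o(1))N^{-1/3}$, where $\sigma^2=\int_{u^\perp}|e\cdot z|\,p(z)\,dz>0$. By (4) and the Lindeberg theorem, the finite-dimensional distributions of $N^{-1/3}U(v(\tau))$ converge to those of

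$$\sigma\mathcal W(\tau)-\tfrac12\tau^2e^\top He,$$

where $\mathcal W$ is a standard Brownian motion.

This process almost surely takes a positive value on $[0,1]$. Hence there are a finite set of $\tau$ and a level $b>0$ such that, for large $N$, one of the corresponding values $U(v(\tau))$ exceeds $bN^{1/3}$ with probability at least $1-\delta/2$. For small $a$, Markov's inequality shows that the supremum in (16) is below $bN^{1/3}$ with probability at least $1-\delta/2$. On both events, $\|\hat v-u\|>aN^{-1/3}$, and (4) completes the proof. ∎

*Proof of Proposition 10.* Let $b=N^{-1/5}$ and $\delta=c_0b^2$, where $c_0$ is small. Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For a unit vector $e\perp u$, define

$$m_0(x)=\tfrac12s,\qquad m_1(x)=\tfrac12\big(s+\delta\,(e\cdot x)\,\chi(s/b)\big).$$

The first regression function defines a member of $\mathcal P$. The second equals $\kappa_1(x)\,u_1\cdot x$, where

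$$u_1=\frac{u+\delta e}{\sqrt{1+\delta^2}},\qquad \kappa_1(x)=\frac{\sqrt{1+\delta^2}}2\left(1-\frac{\delta\,(e\cdot x)(1-\chi(s/b))}{s+\delta\,e\cdot x}\right).$$

The last fraction is taken to be zero for $|s|\le b$. Elsewhere its denominator has absolute value at least $b/2$. So the fraction is $O(\delta/b)$, with Lipschitz constant $O(\delta/b^2)=O(c_0)$. For small $c_0$, the function $m_1$ therefore also defines a member of $\mathcal P$.

The Kullback–Leibler divergence between the two laws of the labeled pool is at most

$$CN\,\mathbb E(m_1-m_0)^2\le CN\delta^2b=Cc_0^2.$$

By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_0$.

For any classifier, the sum of its excess losses under the two distributions is at least

$$\int_{m_0m_1<0}\min(|m_0|,|m_1|)\,p\ \ge\ c\delta^2 .$$

To see the last inequality, restrict to a small ball around the origin, to points where $e\cdot x$ exceeds a small constant, and to $-s/(\delta\,e\cdot x)\in[1/3,2/3]$. This region has probability at least $c\delta$, and both $|m_0|$ and $|m_1|$ are at least $c\delta$ on it.

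Integrating against the common part of the two pool laws shows that the two expected excess losses sum to at least $c\delta^2/2$. Since $\delta^2=c_0^2N^{-4/5}$, the proposition follows. ∎
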